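# BASIS ELEMENTS FOR AVERAGED SHIFTED HISTOGRAMS: LOWER BOUNDS AND NEARLY OPTIMAL TRIANGULATIONS IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The frequency polygon of an averaged shifted histogram in $p$ dimensions depends on how each cell of the mesh is cut into simplices with vertices at its corners. We study how far this choice can reduce the asymptotic integrated mean squared error. The coefficient of the mixed derivatives, which is $1/90$ for the standard triangulation, is never below $1/(36(p+5))$, and we construct a random triangulation for which its mean is $1/(18(p+3))$. With $m$ shifts on every axis, this triangulation needs at most $(1+O(\log^2p/p))\exp\{2/(2m^2+1)^2\}$ times the sample size of the best one, for every density with square-integrable derivatives up to order two. For independent Gaussian data and fixed $m$, the standard triangulation needs more data by a factor exponential in $p$. We also find an exactly optimal triangulation in three dimensions and, under a symmetry condition, in four.

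## 1. Introduction.

In this paper we ask how much can be gained by choosing the basis elements of the FP-ASH, the frequency polygon of the averaged shifted histogram (ASH) of Scott (1985). We compute its error for an arbitrary triangulation, prove lower bounds for all triangulations, and construct triangulations that nearly attain them.

1.1 *Motivation.* Scott interpolates the ASH linearly on $p!$ simplices in each cell and extends the pattern by reflection. An evaluation then uses only $p+1$ values of the ASH. He gives the integrated mean squared error (IMSE) for $p\le2$ and notes that explicit results are lacking in general. Two terms of his bivariate formula have no univariate counterpart: a variance factor $1+1/(8m_x^2m_y^2)$, and a mixed-derivative bias term with coefficient $1/90$.

Both terms come from the triangulation. A square can be triangulated in essentially one way, but a $p$-cube can be triangulated in very many. We show that the best possible order of the bias coefficient is $1/p$. For a common number $m$ of shifts, we find the smallest variance factor to within a ratio tending to one as $p\to\infty$, uniformly in $m$. For $m\ge2$ and large $p$, these results determine the least sample size that any triangulation requires to within 3%. All sample size comparisons refer to the leading terms of the IMSE.

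1.2 *Background.* Hjort (1986) extended the theory to all dimensions for the linear blend, which interpolates multilinearly among all $2^p$ corners of a cell. It serves here as a benchmark. The standard triangulation into $p!$ simplices is that of Kuhn (1960); Gupta et al. (2016) compare it with multilinear interpolation in regression. The factor $2/(p+2)$, which appears below, is familiar in simplicial interpolation; see Belkin, Hsu and Mitra (2018).

Triangulations of the cube have mostly been compared by their number of simplices; see Mara (1976), Cottle (1982), Orden and Santos (2003) and Glazyrin (2012). We know of no earlier bound on the IMSE over all triangulations.

Several of our tools have precedents. Section 6 uses Glazyrin's device of classifying simplices by their column sums, together with the usual count of corner simplices. Section 5.1 is a discrete analogue of the Gaussian–Delaunay tessellation of Gusakova, Kabluchko and Thäle (2022), and it leads to a determinantal law in the sense of Lyons (2003). Section 5.2 uses the classical staircase triangulation of a prism, which Orden and Santos randomized in a different way. It takes a fresh ordering for each coordinate, as in Latin hypercube sampling (McKay, Beckman and Conover, 1979).

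## 2. The FP-ASH on an arbitrary triangulation.

2.1 *Construction.* Let $p\ge2$, and take a sample of size $n$ from a density $f$ on $\mathbb R^p$. On axis $i$, use histograms of bin width $h_i$ with $m_i$ shifts, and put

$$\delta_i=h_i/m_i,\qquad s_i=1/(2m_i^2),\qquad H=h_1\cdots h_p .$$

If $n_k$ is the count in the fine bin $k\in\mathbb Z^p$, which has sides $\delta_i$, the ASH in that bin is

$$\hat f_k=\frac1{nH}\sum_{l\in\mathbb Z^p}n_{k+l}\prod_i\left(1-\frac{|l_i|}{m_i}\right)_+ .$$

The centers of the fine bins are the corners of a mesh of rectangular cells. A *triangulation* $T$ means a face-to-face division of $[0,1]^p$ into $p$-simplices with vertices in $\{0,1\}^p$. Scale $T$ to one cell and extend it by reflection. The FP-ASH $\hat g$ agrees with the ASH at the bin centers and is affine on each simplex.

Let $t$ be uniform on $[0,1]^p$. Let $S$ be the simplex containing $t$, with vertices $v_0,\dots,v_p$, and write $t=\sum\lambda_kv_k$ in barycentric coordinates. Given $t$, draw vertices $Y$ and $Y'$ independently with probabilities $\lambda_k$. Put $Z_i=1$ if $Y_i=Y_i'$ and $Z_i=-2$ otherwise. Define

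$$V(T)=E\prod_i(1+s_iZ_i),\qquad \gamma_{ij}(T)=E\,C_{ij}(t)^2,\qquad C_{ij}(t)=\operatorname{Cov}(Y_i,Y_j\mid t),\tag{2.1}$$

for $i\ne j$. Since $E(Y\mid t)=t$, every triangulation has $P(Y_i\ne Y_i')=E\,2t_i(1-t_i)=1/3$.

A random triangulation is always drawn independently of the data. For such a triangulation, the IMSE and the expectations defining $V$ and $\gamma_{ij}$ include an average over the draw.

2.2 *Regularity conditions.* Write $R(\phi)=\int\phi^2$, and let $f_{ij}$ denote a second partial derivative. We assume throughout:

(C): $f$ and its weak derivatives of orders one and two belong to $L_2$.

Parseval's identity then gives $\int f_{ii}f_{jj}=R(f_{ij})$ and $R(f_{ii})>0$. The phrase "common $m$" means that every $m_i$ equals $m$, and we then write $s=1/(2m^2)$.

## 3. Integrated mean squared error.

THEOREM 1. *Fix $p$, $T$ and the $m_i$. Under* (C), *as $h\to0$ we have $IMSE=AMISE+o(|h|^4+1/(nH))$, where*

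$$AMISE=\left(\frac23\right)^p\frac{V(T)}{nH}+B_T(h)$$

*and*

$$B_T(h)=\frac1{144}R\Big(\sum_i(1+s_i)h_i^2f_{ii}\Big)+\frac1{720}\sum_i\delta_i^4R(f_{ii})+\sum_{i<j}\gamma_{ij}(T)\,\delta_i^2\delta_j^2R(f_{ij}).\tag{3.1}$$

We find the leading terms here and treat the remainders in the Appendix. Write $\hat g(x)=n^{-1}\sum_rK(x,x_r)$, where the $x_r$ are the data.

3.1 *Bias.* At a bin center $x$, the function $K(x,\cdot)$ is a product density with mean $x$ and variances $\delta_i^2\{(m_i^2-1)/6+1/12\}$. At any other point it is a mixture of these densities with weights $\lambda_k$, and its mean is still $x$.

Let $x$ correspond to $t$ in a cell reflected according to signs $\sigma_i=\pm1$. The second-order Taylor term of the bias is

$$\frac12\sum_i\delta_i^2\left[\frac{m_i^2}6-\frac1{12}+t_i(1-t_i)\right]f_{ii}(x)+\sum_{i<j}\sigma_i\sigma_j\delta_i\delta_jC_{ij}(t)f_{ij}(x).\tag{3.2}$$

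Hold the derivatives fixed, and average the square of (3.2) over a block of $2^p$ cells, that is, over $t$ and $\sigma$. The functions $1$ and $\sigma_i\sigma_j$, $i<j$, are orthonormal. The variables $t_i(1-t_i)$ are independent, with mean $1/6$ and variance $1/180$. Summing over blocks gives (3.1).

3.2 *Integrated variance.* The weights $w(l)=(1-|l|/m_i)_+$ satisfy

$$\frac1{m_i}\sum_l w(l)^2=\frac23(1+s_i),\qquad \frac1{m_i}\sum_l w(l)w(l-1)=\frac23(1-2s_i).$$

Therefore

$$H\int K(x,y)^2\,dy=\left(\frac23\right)^pE\Big[\prod_i(1+s_iZ_i)\,\Big|\,t\Big].\tag{3.3}$$

Averaging over $t$ gives the variance term of the theorem.

3.3 *Two reference cases.* The proof also applies to the linear blend, the case treated by Hjort. There the $Y_i$ are independent given $t$, so $V=1$ and $\gamma_{ij}=0$.

For Kuhn's triangulation $T_K$, we may take $Y_i=I(U<t_i)$ with a single uniform variable $U$. Then $C_{ij}=\min(t_i,t_j)-t_it_j$. Given $U$ and $U'$, the events $Y_i\ne Y_i'$ are independent with probability $|U-U'|$. Hence

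$$\gamma_{ij}(T_K)=\frac1{90},\qquad V(T_K)=\int_0^12(1-z)\prod_i\{1+s_i(1-3z)\}\,dz.\tag{3.4}$$

For $p=2$, this recovers the leading terms of Scott's Theorem 4.

## 4. Lower bounds for all triangulations.

THEOREM 2. *For every triangulation $T$ and every pair $i\ne j$,*

$$\gamma_{ij}(T)\ge\frac1{36(p+5)}.\tag{4.1}$$

*For common $m$,*

$$V(T)\ge1+\frac2{p+2}\sum_{r=3}^p\binom prs^r.\tag{4.2}$$

4.1 *Moments within a simplex.* Put $N=p+1$ and $(N)_r=N(N+1)\cdots(N+r-1)$. Given $S$, the vector $\lambda$ is Dirichlet with all parameters equal to one. Thus, if disjoint sets of $a_1,a_2,\dots$ vertices carry total weights $P_1,P_2,\dots$, then

$$E\Big(\prod_lP_l^{r_l}\,\Big|\,S\Big)=\frac{\prod_l(a_l)_{r_l}}{(N)_{r_1+r_2+\cdots}}.\tag{4.3}$$

In particular, $E(\lambda_k\lambda_l\mid S)=\{1+I(k=l)\}/(N)_2$, and so $P(Y=Y')=2/(p+2)$. If $k_i$ vertices of $S$ have $i$th coordinate one, the identity $E\,t_i(1-t_i)=1/6$ gives

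$$E\,k_i(N-k_i)=(N)_2/6.\tag{4.4}$$

Fix $i\ne j$. Let $a,b,c,d$ count the vertices of $S$ whose coordinates $i,j$ are $00,01,10,11$, and let $P_{00},P_{01},P_{10},P_{11}$ be their total weights. Direct expansion shows that $C_{ij}=P_{00}P_{11}-P_{01}P_{10}$ and

$$t_i(1-t_i)t_j(1-t_j)=C_{ij}^2+P_{00}P_{11}(P_{01}+P_{10})+P_{01}P_{10}(P_{00}+P_{11}).$$

Define

$$\begin{aligned}Q&=(ad-bc)^2+ad(a+d+1)+bc(b+c+1),\\ F&=ad(b+c)+bc(a+d),\\ J&=ad+bc.\end{aligned}$$

Applying (4.3), we obtain

$$\gamma_{ij}=\frac{EQ}{(N)_4}=\frac1{36}-\frac{EF}{(N)_3},\qquad P(Y_i\ne Y_i',\,Y_j\ne Y_j')=\frac{2EJ}{(N)_2}.\tag{4.5}$$

4.2 *The bias coefficient.* The idea is to compare the two expressions for $\gamma_{ij}$ in (4.5). For $p=2$ we always have $\gamma_{12}=1/90$. Suppose that $p\ge3$ and (4.1) fails, so that $\gamma_{ij}<1/288$.

Put $X_i=1-2t_i$ and

$$W=P_{00}+P_{11}-P_{01}-P_{10}=X_iX_j+4C_{ij}.$$

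By Minkowski's inequality, $EW^2\le(1/3+4/\sqrt{288})^2<1/3$.

Let $D=ad-bc$ and $w=a+d-b-c$. Then

$$Q-F=D^2+Dw+J\ge J-w^2/4.$$

By (4.3), $E(W^2\mid S)=(w^2+N)/(N)_2$, so $Ew^2\le(N)_2EW^2$. Also,

$$P_{00}P_{11}+P_{01}P_{10}=(1+W^2-X_i^2-X_j^2)/8,$$

so $EJ=(N)_2(1/3+EW^2)/8$. It follows that

$$E(Q-F)\ge(N)_2(1/3-EW^2)/8\ge0.$$

Now (4.5) gives $(N+3)\gamma_{ij}\ge1/36-\gamma_{ij}$. This is (4.1), contrary to our supposition.

4.3 *The variance factor.* Define

$$V^*=\frac{2(1+s)^p+p(1-2s)}{p+2}=1+\frac2{p+2}\sum_{r=2}^p\binom prs^r.\tag{4.6}$$

Let $L$ be the number of coordinates in which $Y$ and $Y'$ differ, and let $\rho=(1-2s)/(1+s)$. Then $V(T)=(1+s)^pE\rho^L$. If $m=1$, then $\rho=0$ and $V(T)=V^*$.

Suppose $m>1$. Since $P(L=0)=2/(p+2)$ and $EL=p/3$, we have $E(L\mid L>0)=(p+2)/3$. Jensen's inequality gives

$$(p+2)V(T)\ge2(1+s)^p+p(1-2s)y^{(p-1)/3},$$

where $y=(1+s)^2(1-2s)=1-3s^2-2s^3$. For $k>0$ we have $1-y^k\le k\log(1/y)\le k(1-y)/y$. Consequently,

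$$(1-2s)\left(1-y^{(p-1)/3}\right)\le\frac{p-1}3\cdot\frac{3s^2+2s^3}{(1+s)^2}\le(p-1)s^2.$$

Thus $V(T)\ge V^*-p(p-1)s^2/(p+2)$. This is (4.2), and Theorem 2 is proved.

## 5. Nearly optimal triangulations.

5.1 *The lifted triangulation.* Attach independent standard exponential variables $\xi_v$ to the vertices of the cube. Take the lower convex hull of the points $(v,\log\xi_v)$ in $\mathbb R^{p+1}$. With probability one its facets are simplices, and they project to a triangulation $T_L$; see De Loera, Rambau and Santos (2010) for this standard construction. The law of $T_L$ does not involve $f$, $h$ or the $m_i$.

THEOREM 3. *For every $p\ge2$ and arbitrary $m_i$, the random triangulation $T_L$ has*

$$\gamma_{ij}(T_L)=\frac1{18(p+3)},\qquad V(T_L)=1+\frac2{p+2}\Big[\prod_i(1+s_i)-1-\sum_is_i\Big].$$

At $p=2$ these are Scott's constants. For common $m$ we have $V(T_L)=V^*$, which exceeds the lower bound (4.2) only by the term $r=2$ of (4.6).

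PROOF. We first find the law of $S$. Let $v_0,\dots,v_p$ be affinely independent, and let $M$ be the matrix with rows $(1,v_k)$. These vertices span a simplex of $T_L$ when the affine function $\ell(v)=\theta_0+\theta\cdot v$ through their heights lies below all other heights. Each height has density $e^y\exp(-e^y)$ and survival function $\exp(-e^y)$. Changing variables from the $N$ heights to $(\theta_0,\theta)$, we find that this event has probability

$$|\det M|\int\exp\Big\{\sum_k\ell(v_k)-\sum_{v\in\{0,1\}^p}e^{\ell(v)}\Big\}\,d\theta_0\,d\theta=p!\,|\det M|\int\prod_k\pi_u(v_k)\,d\theta.$$

Here $u_i=e^{\theta_i}/(1+e^{\theta_i})$, and $\pi_u$ is the product Bernoulli law with mean $u$. The integral over $\theta_0$ is a gamma integral.

The simplex has volume $|\det M|/p!$, and $d\theta_i=du_i/\{u_i(1-u_i)\}$. Put

$$\phi_0=1,\qquad\phi_i(v)=\frac{v_i-u_i}{\sqrt{u_i(1-u_i)}},\qquad\Phi=\big(\phi_i(v_k)\big)_{0\le k,i\le p}.$$

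When the vertices of $S$ are listed in random order, their law is therefore

$$P(v_0,\dots,v_p)=\frac1{N!}\int_{[0,1]^p}(\det\Phi)^2\prod_k\pi_u(v_k)\,du.\tag{5.1}$$

We use one elementary fact twice. Adjoin to $N-r$ fixed vectors in $\mathbb R^N$ another $r$ independent random vectors, each with identity second-moment matrix. Then the expected squared determinant is $r!$ times the Gram determinant of the fixed vectors. Indeed, the squared distance of such a random vector from a subspace of dimension $k$ has mean $N-k$, and we may adjoin the vectors one at a time. Under independent sampling from $\pi_u$, this fact applies to the rows of $\Phi$, and also to its columns $1,\dots,p$.

*The variance factor.* Integrate out all but two rows in (5.1), and use the Cauchy–Binet formula. The expected sum of $\prod_i(1+s_iZ_i)$ over ordered pairs of distinct vertices of $S$ is then

$$\sum_{0\le i<j\le p}E\Big[\{\phi_i(v)\phi_j(v')-\phi_j(v)\phi_i(v')\}^2\prod_l(1+s_lZ_l)\Big].\tag{5.2}$$

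In (5.2), $u$ is uniform, $v$ and $v'$ are independent draws from $\pi_u$, and $Z$ is computed from $v,v'$. Different coordinates are independent. Integrating over $u_i$, we find that the products of $1+s_iZ_i$ with

$$1,\qquad\phi_i(v)^2,\qquad\phi_i(v)\phi_i(v')$$

have expectations $1$, $1-s_i$ and $s_i$, respectively.

The term $(0,j)$ of (5.2) is thus $2(1-2s_j)$, and a term with $i\ge1$ is $2(1-s_i-s_j)$. The total is $N(p-2\sum s_i)$. By (4.3),

$$V(T_L)=\frac{2\prod(1+s_i)+p-2\sum s_i}{p+2},$$

as claimed.

*The bias coefficient.* Call a triple of vertices *good* if it shows three different patterns in coordinates $i,j$. Then $F$ is the number of good triples. Put $A=u_i(1-u_i)u_j(1-u_j)$. By Cauchy–Binet, columns $0,i,j$ of $\Phi$ have Gram determinant $F/A$. Integrating out the other columns in (5.1) gives

$$EF=\int\frac{E_uF^2}{N(N-1)(N-2)A}\,du=\frac16\sum_{r=0}^3\binom3r\binom{p-2}{3-r}\int\frac{\zeta_r}A\,du.$$

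Here $E_u$ refers to independent draws from $\pi_u$, and $\zeta_r$ is the corresponding probability that two triples sharing $r$ draws are both good.

Let $q_{00},q_{01},q_{10},q_{11}$ be the pattern probabilities, so that $q_{00}q_{11}=q_{01}q_{10}=A$. Then $\zeta_3=6A$ and $\zeta_0=36A^2$. Given one draw whose opposite pattern has probability $q$, a triple is good with probability $2q(1-q)$. Given two different patterns with probabilities $q,q'$, it is good with probability $1-q-q'$. Therefore

$$\zeta_1=4A\sum q(1-q)^2,$$

where the sum is over the four patterns, and

$$\zeta_2=2A\{(q_{00}+q_{11})^2+(q_{01}+q_{10})^2+2u_i(1-u_i)+2u_j(1-u_j)\}.$$

The integrals of $\zeta_r/A$ for $r=0,1,2,3$ are $1$, $13/9$, $22/9$ and $6$. Hence

$$6EF=\binom{p-2}3+\frac{13}3\binom{p-2}2+\frac{22}3(p-2)+6=\frac{(p+1)^2(p+2)}6.$$

Substitution in (4.5) completes the proof. ∎

5.2 *The shuffled triangulation.* Locating a point in $T_L$ is a linear program with $2^p$ variables. Our second construction is much faster to evaluate.

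Suppose that $[0,1]^{j-1}$ has been triangulated, and give its vertices a fresh, uniformly random linear order. Over a simplex with vertices $v_1\prec\cdots\prec v_j$, cut the prism into the $j$ simplices with vertex sets

$$\{(v_1,1),\dots,(v_k,1),(v_k,0),\dots,(v_j,0)\},\qquad k=1,\dots,j.$$

Neighboring prisms use the same order on their common vertices, so the result is a triangulation of $[0,1]^j$. Starting from a point, we obtain after $p$ stages a triangulation with exactly $p!$ simplices.

At stage $j$, the barycentric weights are found as follows. Lay the current weights end to end on $[0,1]$ in the new order. Append a one to the part left of $t_j$ and a zero to the rest. An evaluation therefore takes $p$ sorts, or $O(p^2\log p)$ operations. The random keys that define the orders can be generated when first needed and then stored.

THEOREM 4. *For this random triangulation, $\gamma_{ij}=1/(18(j+3))$ whenever $i<j$. Its variance factor is $V_p$, where $V_0=1$ and*

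$$V_j=V_{j-1}+\frac{2s_j}{j+2}\Big[\prod_{i<j}(1+s_i)-V_{j-1}\Big].\tag{5.3}$$

PROOF. Stages after the $j$th do not change the law of $(Y_1,\dots,Y_j)$. At stage $j$, let $U$ and $U'$ be independent and uniform on the intervals belonging to vertices $k$ and $l$. A third vertex lies between two given vertices with probability $1/3$. Averaging over the order therefore gives

$$E|U-U'|=\frac13+\frac{\lambda_k+\lambda_l}6-\frac13I(k=l).\tag{5.4}$$

Let $y_k$ be the $i$th coordinate of vertex $k$ minus $t_i$, and let $y(\cdot)$ be the corresponding step function on $[0,1]$. Then $\int_0^1y=\sum\lambda_ky_k=0$ and $C_{ij}=\int_0^{t_j}y$. It follows that

$$\int_0^1C_{ij}^2\,dt_j=-\frac12\iint y(z)y(z')|z-z'|\,dz\,dz'.$$

By (5.4), the mean of this quantity over the order is $\frac16\sum\lambda_k^2y_k^2$. Applying (4.3) and (4.4) with $N=j$, we find

$$E\sum_k\lambda_k^2y_k^2=\frac{2(j+2)\,E\,k_i(j-k_i)}{(j)_4}=\frac1{3(j+3)}.$$

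This proves the first assertion.

Next condition on the earlier orders, the current simplex, and the first $j-1$ coordinates of $Y$ and $Y'$. These coordinates identify vertices $k$ and $l$. Given also $\lambda$, expression (5.4) is the probability that $Y_j\ne Y_j'$. Under the Dirichlet posterior, $\lambda_k+\lambda_l$ has mean $6/(j+2)$ if $k=l$, and $4/(j+2)$ otherwise. The conditional mean of $Z_j$ is thus

$$\frac{(j+1)I(k=l)-2}{j+2}.$$

The event $k=l$ has probability $2/(j+1)$, and on it $Z_i=1$ for all $i<j$. This gives (5.3). ∎

Let $T_S$ denote this construction with the axes taken in random order. Averaging over pairs gives

$$\gamma_{ij}(T_S)=\binom p2^{-1}\sum_{l=2}^p\frac{l-1}{18(l+3)}\le\frac1{9(p+3)}.\tag{5.5}$$

5.3 *Statistical efficiency.* Take a common $m$, and define

$$\beta(T)=\min_{H=1}B_T(h),\qquad\nu(T)=V(T)\,\beta(T)^{p/4}.$$

The minimum of the AMISE over $h$ is $\{\nu(T)/n\}^{4/(p+4)}$ times a constant depending only on $p$. Hence ratios of $\nu$ are ratios of the sample sizes needed to reach the same AMISE.

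THEOREM 5. *For common $m$, every density satisfying* (C), *and every triangulation $T$,*

$$\frac{\nu(T_L)}{\nu(T)}\le\left(1+O\Big(\frac{\log^2p}p\Big)\right)\exp\left\{\frac2{(2m^2+1)^2}\right\},$$

$$\frac{\nu(T_S)}{\nu(T)}\le\left(1+O\Big(\frac1{\log p}\Big)\right)\exp\left\{\frac6{(2m^2+1)^2}\right\}.$$

*The implied constants are absolute. In particular, $T$ may be chosen with knowledge of $f$ and $m$.*

PROOF. By Section 2.2 and (3.1),

$$\sum_{i<j}\delta_i^2\delta_j^2R(f_{ij})\le\frac1{2m^4}R\Big(\sum_ih_i^2f_{ii}\Big)\le\frac{288}{(2m^2+1)^2}B_T(h).$$

Thus raising each $\gamma_{ij}$ by at most $\Delta\ge0$ multiplies $\beta^{p/4}$ by at most

$$\exp\{72p\Delta/(2m^2+1)^2\}.\tag{5.6}$$

By (4.1), Theorem 3 and (5.5), we may take $\Delta=1/(36p)$ for $T_L$ and $\Delta=1/(12p)$ for $T_S$. This gives the two exponential factors.

To compare variances, put $\tau=ps\le p/2$. Section 4.3 gives $V(T)\ge1$ and $V^*-V(T)\le\tau^2/p$. If $\tau\le3\log p$, it follows that $V^*/V(T)\le1+9\log^2p/p$. If $\tau>3\log p$, then $(1+s)^p\ge e^{2\tau/3}\ge p^2$. The bound $V(T)\ge2(1+s)^p/(p+2)$ and (4.6) then give $V^*/V(T)\le1+1/(2p)$. This proves the first inequality.

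For $T_S$, recursion (5.3) shows inductively that $V_j\ge1$. Hence

$$V(T_S)\le1+2\sum_{r\ge2}s^r\sum_{j=r}^p\frac1{j+2}\binom{j-1}{r-1}\le1+\frac2p\sum_{r\ge2}\frac r{r-1}\binom prs^r,$$

where the second step replaces $j+2$ by $j-1$. The right side is at most $(1+2/p)V^*+G$, with

$$G=\frac2p\sum_{r\ge2}\binom pr\frac{s^r}{r-1}.$$

If $\tau\le\frac12\log p$, then $G\le2e^\tau/p\le2/\sqrt p$. Otherwise we use $1/(r-1)\le3/(r+1)$ to obtain

$$G\le\frac{6(1+s)^{p+1}}{(p+1)\tau}\le\frac{6V^*}\tau.$$

In both cases $V(T_S)\le(1+O(1/\log p))V^*$, which proves the second inequality. ∎

We can now say exactly how many shifts allow interpolation on a triangulation to match interpolation among all $2^p$ corners.

COROLLARY. *Let $p\to\infty$, with common $m=m(p)$ and any densities satisfying* (C). *Let $\nu_0$ be the value of $\nu$ for the linear blend. There exist triangulations with $\nu(T)/\nu_0\to1$ if and only if*

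$$\frac p{2m^2}-\log p\to-\infty.\tag{5.7}$$

*Kuhn's triangulation has this property if and only if $p/m^2\to0$.*

PROOF. If $V^*$ is bounded, then $s=O(\log p/p)$ by (4.6), and (5.7) implies the same bound. In that range $V^*=1+o(1)+(2+o(1))e^{ps}/p$. Thus $V^*\to1$ is equivalent to (5.7).

Necessity follows from $\nu(T)/\nu_0\ge V(T)\ge(1-o(1))V^*$. Under (5.7) we have $m\to\infty$, so (5.6) gives $\nu(T_L)/\nu_0\to1$. At the best $h$ for $T_L$, some realization has an AMISE no larger than the mean, which supplies a nonrandom triangulation.

For Kuhn's triangulation use (3.4). If $ps\to\tau<\infty$, then $V(T_K)\to E\exp\{\tau(1-3|U-U'|)\}$, which exceeds one for $\tau>0$ by Jensen's inequality. If $ps\to\infty$, the range $z\le1/6$ alone makes $V(T_K)\to\infty$. Passing to subsequences shows that $ps\to0$ is necessary. It is sufficient by the case $\tau=0$ and (5.6) with $\Delta=1/90$. ∎

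## 6. Trivariate and quadrivariate results.

Scott's estimators were designed for three and four variables, where exact answers are possible. A *corner simplex* consists of a vertex of the cube, called its apex, and the $p$ neighbors of that vertex. Cut off the corner simplex at every vertex with odd coordinate sum.

For $p=3$, a regular tetrahedron remains, and we obtain a triangulation $T_5$ with five simplices. For $p=4$, there remains a cross-polytope with four pairs of opposite vertices. Cut it into eight simplices, each containing $0000$, $1111$ and one vertex from each other pair. The result $T_{16}$ is the familiar triangulation with sixteen simplices; see Mara (1976) and Cottle (1982).

THEOREM 6. *Both $T_5$ and $T_{16}$ have $\gamma_{ij}=1/180$ for every pair.*

(a) *For $p=3$, $T_5$ minimizes $V$ and each $\gamma_{ij}$. It therefore minimizes the AMISE for all $f$, $h_i$ and $m_i$.*

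(b) *For $p=4$ and common $m$, $T_{16}$ minimizes $V$ and $\sum_{i<j}\gamma_{ij}$. It therefore minimizes the AMISE whenever the six numbers $h_i^2h_j^2R(f_{ij})$ are equal.*

Each coordinate splits the vertices of $S$ into two nonempty sets. Different coordinates give different splits, because $S$ is nondegenerate. Call a coordinate *light* if it splits off one vertex, and *heavy* otherwise. By (4.4), a given coordinate is heavy with probability $1/3$ when $p=3$, and $1/2$ when $p=4$. All coordinates are light exactly when $S$ is a corner simplex. The numbers $Q$ and $J$ of Section 4.1 depend only on the two splits.

6.1 *Three variables.* The pair $(Q,J)$ equals $(4,1)$ for two light coordinates, $(6,2)$ for two heavy ones, and $(12,2)$ for a mixed pair. Let $\mu_{ij}$ be the probability that the pair $i,j$ is mixed, and let $D_i=I(Y_i\ne Y_i')$. Then (4.5) gives

$$\gamma_{ij}=\frac1{180}+\frac{\mu_{ij}}{120},\qquad ED_iD_j=\frac2{15}+\frac{\mu_{ij}}{20}.$$

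A tetrahedron with no mixed pair is either a corner or regular, and so contains no long diagonal of the cube. Any other tetrahedron has exactly two mixed pairs. It contains at most one long diagonal, since two long diagonals are coplanar. Thus $ED_1D_2D_3\le\sum_{i<j}\mu_{ij}/20$.

Put $\epsilon_i=3s_i/(1+s_i)\le1$. Since $1+s_iZ_i=(1+s_i)(1-\epsilon_iD_i)$,

$$\frac{V(T)}{\prod(1+s_i)}\ge1-\frac13\sum_i\epsilon_i+\frac2{15}\sum_{i<j}\epsilon_i\epsilon_j+\frac1{20}\sum_{i<j}\mu_{ij}(\epsilon_i\epsilon_j-\epsilon_1\epsilon_2\epsilon_3).$$

The last sum is nonnegative. For $T_5$, every $\mu_{ij}$ is zero and equality holds. This proves (a).

6.2 *Four variables.* Represent each split by its smaller set, which has one or two of the five vertices. Two coordinates can be related in five ways.

| Smaller sets | $Q$ | $J$ |
|---|---|---|
| two singletons | 4 | 1 |
| a singleton outside a 2-set | 12 | 2 |
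| a singleton inside a 2-set | 24 | 3 |
| two intersecting 2-sets | 12 | 3 |
| two disjoint 2-sets | 36 | 4 |

In $T_{16}$ the corners have total volume $1/3$. The other simplices are equivalent under symmetries of the cube to $\{0000,1111,1100,1010,1001\}$, which uses only the second and fourth rows of the table. Hence $EQ=28/3$ for every pair, and $\gamma_{ij}=1/180$.

Now take any triangulation. Let $k$ be the number of heavy coordinates of $S$, so that $Ek=2$. We sum $Q$ over the six pairs.

- If $k=0$, the sum is 24.
- If $k=1$, the heavy coordinate must separate the two vertices that no light coordinate splits off. Its 2-set thus contains exactly one of the singletons, and the sum is 60.
- If $k=2$, the sum is at least 64. If $k=3$, it is at least 72.
- If $k=4$, the sum is at least 96 unless the four 2-sets intersect pairwise. In that case they share a vertex, the sum is 72, and $S$ is equivalent to $\{1111,1000,0100,0010,0001\}$. Call such a simplex a *star*.

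Therefore $\sum Q\ge48+8k$, apart from a deficit of 24 for a corner and 8 for a star. A corner has volume $1/24$ and a star has volume $1/8$. If the triangulation has $n_c$ corners and $n_s$ stars, then

$$E\sum Q\ge64-n_c-n_s.$$

A star contains the center of the cube in its interior, so $n_s\le1$. A corner simplex contains a neighborhood of its apex in the cube, so that apex belongs to no other simplex. In particular, no two apexes are adjacent. Following a Hamiltonian cycle of the cube shows that $n_c\le8$, with equality only if the apexes form a parity class. In that case all remaining simplices use vertices of a single parity, which excludes a star. Thus $n_c+n_s\le8$, and

$$\sum_{i<j}\gamma_{ij}\ge\frac{56}{1680}=\frac6{180}.$$

For the variance, the table shows that $J$ is at least one plus the number of heavy coordinates in the pair. Hence $E\sum J\ge6+3Ek=12$. By (4.5), $E\binom L2\ge4/5$, with equality for $T_{16}$.

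Let $q(l)$ be the polynomial of degree at most two that agrees with $\rho^l$ at $l=1,2,4$. Its quadratic coefficient is nonnegative by convexity, and

$$\rho^3-q(3)=\rho(1-\rho)^3/3\ge0.$$

Therefore $E(\rho^L;L>0)\ge E(q(L);L>0)$. Equality holds for $T_{16}$, where $L$ never equals 3. Since $P(L=0)$ and $EL$ are the same for all triangulations, $T_{16}$ also minimizes the right side. It therefore minimizes $V=(1+s)^4E\rho^L$, and Theorem 6 is proved.

## 7. Examples.

Let $f$ be the standard Gaussian density, for which $R(f_{ii})=3R(f_{12})$. Suppose that $m$ is common and that all $\gamma_{ij}$ equal $\gamma$. Equal bin widths are then optimal, by the inequality of arithmetic and geometric means, and

$$\frac{\beta(T)}{R(f_{12})}=\frac{(1+s)^2p(p+2)}{144}+\frac p{240m^4}+\frac{\gamma\,p(p-1)}{2m^4}.\tag{7.1}$$

Table 1 is computed from (7.1) and the variance formulas above.

TABLE 1
*Sample size needed by Kuhn's triangulation, relative to an alternative, for Gaussian data*

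| $p$ | Alternative | $m=1$ | $m=2$ |
|---|---|---|---|
| 3 | $T_5$ | 1.05 | 1.02 |
| 4 | $T_{16}$ | 1.08 | 1.03 |
| 10 | $T_L$ | 1.41 | 1.19 |
| 30 | $T_L$ | 5.61 | 2.64 |

The variance factor of any triangulation lies between $2(1+s)^p/(p+2)$ and $(1+s)^p$. For fixed $m$, (7.1) therefore gives

$$\lim_{p\to\infty}\left\{\frac{\nu(T_K)}{\nu(T_L)}\right\}^{4/p}=1+\frac{16}{5(2m^2+1)^2},$$

and the same limit holds with $T_S$ in place of $T_L$. Two triangulations that both have $p!$ basis elements can thus differ exponentially in efficiency.

## 8. Discussion and conclusions.

In three dimensions, the five-simplex triangulation is best for every density satisfying (C), and it halves the mixed-derivative term of the standard one. The sixteen-simplex triangulation plays the same role in four dimensions under the symmetry condition of Theorem 6. For Gaussian data with equal bin widths, the gains in Table 1 are a few percent, and Theorem 6 shows that no other triangulation can add to them.

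In high dimensions the gains are large, and a triangulation drawn without reference to the density obtains nearly all of them. The exponential factor for $T_L$ in Theorem 5 is about 1.25 for $m=1$, 1.025 for $m=2$ and 1.006 for $m=3$. There is also a loss that no triangulation avoids: for fixed $m$, the variance exceeds that of the linear blend by a factor exponential in $p$. These statements let $n$ grow before $p$ does, and they do not imply that accurate estimation in thirty dimensions is feasible with ordinary sample sizes.

One constant remains undetermined. The smallest possible average of the $\gamma_{ij}$ lies between $1/(36(p+5))$ and $1/(18(p+3))$, and we have not closed this factor of about two. It accounts for the whole of the exponential factor in the first inequality of Theorem 5.

## APPENDIX

LEMMA 1. *Under the assumptions of Theorem 1, the integrated squared bias is $B_T(h)+o(|h|^4)$, and the integrated variance is $\{(2/3)^pV(T)+o(1)\}/(nH)$.*

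PROOF. The function $K(x,\cdot)$ is a density with mean $x$. It is bounded by $1/H$, and it vanishes unless $|y_i-x_i|\le2h_i$ for all $i$. Put $\mathcal K\phi(x)=\int K(x,y)\phi(y)\,dy$. Taylor's formula with integral remainder and Minkowski's inequality give

$$\|\mathcal K\phi\|_2\le4^p\|\phi\|_2,\qquad\|\mathcal K\phi-\phi\|_2\le4^{p+1}|h|^2\|\nabla^2\phi\|_2.\tag{A.1}$$

These bounds hold first for smooth $\phi$ of compact support. They extend by density to all $\phi$ satisfying (C).

For smooth $\phi$ of compact support, $\mathcal K\phi-\phi$ vanishes outside a fixed bounded set, and it equals (3.2), with $\phi$ in place of $f$, up to a uniform error $O(|h|^3)$. Holding the second derivatives fixed on each block of $2^p$ cells adds an error of the same order. Hence

$$\|\mathcal K\phi-\phi\|_2^2=B_T(h;\phi)+O(|h|^5).$$

The square root of $B_T(h;\phi)$ is a seminorm in $\phi$, bounded by a constant times $|h|^2\|\nabla^2\phi\|_2$. Approximating $f$ by such functions $\phi$ and using (A.1) proves the first assertion.

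The integrated variance equals

$$\frac1{nH}\int\psi(y)f(y)\,dy-\frac1n\|\mathcal Kf\|_2^2,\qquad\psi(y)=H\int K(x,y)^2\,dx.$$

The last term is $O(1/n)$ by (A.1). The function $\psi$ is bounded by $4^p$ and has period $2\delta_i$ in coordinate $i$. Replacing $f$ by its averages over the period blocks changes it by $o(1)$ in $L_1$. Thus $\int\psi f$ differs by $o(1)$ from the mean of $\psi$ over a block.

Finally, $K$ is unchanged when both arguments are shifted by a period. The mean of $\psi$ therefore equals the mean of (3.3) over $x$, which is $(2/3)^pV(T)$. ∎
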